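\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\EL}{\mathcal{EL}_{\bot}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\alt}{\mathit{alt}}

\begin{document}
\title{Choosing the Depth for Adapting Cases in $\EL$:
Periodicity, Complexity and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Choosing the Depth for Adapting Cases in $\EL$}
\institute{}
\maketitle

\begin{abstract}
Chang, Sattler and Gu adapt cases in the description logic $\EL$ by unfolding a
retrieved solution to a depth $k$ and removing assertions until it is consistent
with the target problem. The depth is left to the user. We ask whether the
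conclusions of this algorithm stabilise as $k$ grows. We take removals to be
inclusion-minimal, fix the order of the unfolding steps, and call a concept
assertion a conclusion if every returned solution entails it. We show that the sets
of depths at which an assertion can be a conclusion are exactly the ultimately
periodic sets. Threshold and period are triply exponential in the worst case, and
deciding whether a given assertion stabilises is 2\textsc{ExpSpace}-complete.
Whether all assertions stabilise is undecidable. The lower bounds hold already at
role depth two. In contrast, if the left-hand sides of the TBox have role depth at
most one, every assertion stabilises, by a depth that is singly exponential in the
size of the input and the assertion.
\end{abstract}

\section{Introduction}

Description logics (DLs) of the $\mathcal{EL}$ family can describe relational
structures while keeping standard reasoning polynomial \cite{bbl}. This makes them
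attractive for case-based reasoning, where the solution of a stored case is adapted
to a new problem. Lieber \cite{lieber} proposed to treat adaptation as revision:
the old solution is changed only as far as the new problem demands.

Chang, Sattler and Gu \cite{csg,csg2} carried out this proposal in $\EL$. Their
algorithm unfolds the old solution into a graph, breaks the graph into atomic
assertions, and keeps the maximal subsets that are consistent with the new problem.
With a cyclic TBox the unfolding can be infinite, so it is cut off at a depth $k$.
They ask that $k$ be no smaller than the role depth of the input, and otherwise
leave it open.

The depth is not a part of the case or of the domain knowledge. A user will
therefore expect that a recommendation no longer depends on it once it is large
enough. Is this true, and how large is large enough? To our knowledge these
questions have not been studied.

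We answer them for the concept assertions entailed by all returned solutions, with
the algorithm made precise as in Section~\ref{sec:form}. There are four results.
Firstly, the depths at which an assertion is obtained form an ultimately periodic
set, with at most triply exponential threshold and period. Secondly, every
ultimately periodic set occurs, triply exponential thresholds and periods occur,
and it is 2\textsc{ExpSpace}-complete to decide whether a given assertion
stabilises. In particular, a recommendation can depend on the parity of $k$
forever. Thirdly, it is undecidable whether all assertions stabilise. The second
and third results need only two role names and role depth two. Finally, depth two
is the exact boundary: if all left-hand sides in the TBox have role depth at most
one, then every assertion stabilises by a singly exponential depth. All proofs are
in the appendix.

\section{The Description Logic $\EL$}

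\emph{Concepts} are formed from concept names, $\top$ and $\bot$ by conjunction
$C\sqcap D$ and existential restriction $\exists r.C$. The \emph{role depth} of a
concept is its nesting depth of $\exists$. A \emph{TBox} $\T$ is a finite set of
general concept inclusions (GCIs) $C\sqsubseteq D$. An \emph{ABox} is a finite set
of assertions $C(a)$ and $r(a,b)$. Models, consistency and entailment are defined
as usual \cite{bbl}, and are always taken w.r.t.\ the TBox at hand. Variables in an
ABox are treated as fresh individual names. An ABox whose concepts are all concept
names can also be read as an interpretation.

We use the standard description of entailment by canonical models.

\begin{proposition}\label{prop:can}
Let $\sub$ be a finite set of concepts that is closed under subconcepts and
contains the concepts of $\T$ and of an ABox $\mathcal B$. Give the individuals $x$
of $\mathcal B$ the least sets $t(x)\subseteq\sub$ such that
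\begin{itemize}
\item $C\in t(x)$ if $C(x)\in\mathcal B$, or if $C\in\sub$ and
  $\T\models\bigsqcap t(x)\sqsubseteq C$;
\item $\exists r.C\in t(x)$ if $\exists r.C\in\sub$, $r(x,y)\in\mathcal B$ and
  $C\in t(y)$.
\end{itemize}
Then $\mathcal B$ is consistent iff every $t(x)$ is satisfiable. In that case
$t(x)$ consists of the $C\in\sub$ for which $C(x)$ is entailed.
\end{proposition}

We call $t(x)$ the \emph{type} of $x$. The \emph{canonical model} behind this
statement is obtained by taking, for each $x$, a tree model of $\T$ whose root
satisfies exactly the concepts $t(x)$ from $\sub$, and joining the roots by the
role assertions. Note that no other edges enter the roots, and that information
passes only from successors to predecessors.

\section{Formalization of Convergence}\label{sec:form}

An \emph{adaptation setting} $\AS=(\T,\A,\N)$ consists of a TBox, an ABox $\A$ for
the retrieved solution, and an ABox $\N$ for the target problem. We assume that
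$\A$ and $\N$ are consistent and that $\A\cup\N$ is not. (If $\A\cup\N$ is
consistent, the algorithm returns it for every $k$.)

For $k\geq0$, the algorithm of \cite{csg} builds a \emph{revision graph} as follows.
\begin{enumerate}
\item Start from the graph of $\A$. Its individuals have level $0$, and each is
  labelled with the concepts asserted for it.
\item Close the labels: split conjunctions, and add $D$ to the label of $x$ if
  $C\sqsubseteq D\in\T$ and $C(x)$ follows, from $\A$ for an individual $x$ and
  from the label of $x$ for a variable $x$. If $x$ has level at most $k$, its label
  contains $\exists r.C$, and no $r$-successor has $C$ in its label, create a
  variable \emph{for} $C$. It is an $r$-successor of $x$ on the next level, with
  label $\{C\}$. Repeat as long as possible.
\item Keep only the concept names in the labels.
\item Delete redundant branches. A \emph{branch} is an edge from a node $x$ to a
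  variable, together with everything below this edge. It is \emph{redundant} if a
  homomorphism fixing $x$ maps it into a tree-shaped subgraph that has root $x$ and
  shares no other node with it.
\end{enumerate}
Let $\A_k$ be the result, written as an ABox. It is consistent, since it can be
satisfied in every model of $\T$ and $\A$. A \emph{remainder} at depth $k$ is a
maximal $\M\subseteq\A_k$ such that $\M\cup\N$ is consistent. For each remainder,
the algorithm drops the unreachable variables, rolls the others up into concepts,
adds $\N$, and returns the result as a solution. This solution entails the same
assertions about individuals as $\M\cup\N$. We say that $\M$ \emph{yields} these
assertions.

Some details of \cite{csg} have been made precise here. The successor tested in
Step~2 must be an $r$-successor, and a deleted branch includes all descendants;
otherwise consequences of $\A$ would be lost. The retained sets are described in
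\cite{csg} as maximal, but their complements are defined to meet each minimal
conflict exactly once. Such sets need not exist (take three pairwise conflicting
assertions), so we follow the description. Lastly, we fix the order of the steps.
A label is closed as soon as its node exists, and existential restrictions are
processed in an order that does not depend on $k$. Branches are tested once each,
deepest level first, with ties broken by this order and a fixed order of the
individuals. Our lower bounds hold for every order.

\begin{definition}
A concept assertion $\alpha$ is a \emph{conclusion at depth $k$} if every remainder
at depth $k$ yields it. The set of these $k$ is the \emph{spectrum}
$\Sp(\AS,\alpha)$. The assertion \emph{stabilises} if its spectrum is finite or
cofinite. The setting \emph{converges} if every concept assertion stabilises.
\end{definition}

The five \emph{depth problems} ask, given $\AS$ and $\alpha$, whether the spectrum
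is non-empty, is infinite, is cofinite, or equals $\mathbb N$, and whether $\alpha$
stabilises. Throughout, $n$ is the size of $\AS$ and $\alpha$ together, and $\sub$
is the set of their subconcepts.

\begin{example}
The running example of \cite{csg} has $\A=\{A(a)\}$, $\N=\{E(a)\}$ and
$\T=\{A\sqsubseteq\exists r.A,\ A\sqsubseteq C,\
E\sqcap\exists r.A\sqsubseteq\bot\}$. Here $\A_k$ is a chain
$a,x_1,\dots,x_{k+1}$ whose nodes carry $A$ and $C$. A remainder omits $A(a)$ and
one of $A(x_1)$ and $r(a,x_1)$. So $C(a)$ has spectrum $\mathbb N$, and
$(\exists r.\top)(a)$ has empty spectrum. \qed
\end{example}

\section{Existing Approaches to Cyclic TBoxes}

Later work on ABox repair has dealt with infinite unfoldings in two ways.

The first is to exclude them. The TBox is required to be \emph{cycle-restricted},
i.e., to entail no GCI $C\sqsubseteq\exists r_1.\cdots\exists r_j.C$ with
$j\geq1$, as in \cite{cade} for the preservation of conjunctive queries. Then no
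path of the revision graph contains two variables for the same concept. So $\A_k$
is constant for $k\geq n$, and our question does not arise.

The second is to avoid truncation. Optimal repairs w.r.t.\ instance queries are
computed from a finite saturation whose variables may form cycles
\cite{cade,jelia}, and this has been extended to $\EL$ \cite{foiks}. For
$\mathcal{EL}$, entailment by all optimal repairs is in co\textsc{NP} \cite{rr}.
These repairs maximise consequences rather than subsets, and they have no depth
parameter. Their theory therefore does not determine the behaviour of the
remainders of $\A_k$. We shall see that this behaviour need not have a limit at all.

\section{The Dependence of Adaptation on the Depth}

\subsection{A Single Assertion}

A set $S\subseteq\mathbb N$ is \emph{ultimately periodic}, with \emph{threshold}
$t$ and \emph{period} $p\geq1$, if $k\in S\Leftrightarrow k+p\in S$ for all
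$k\geq t$. Let $\exp_3(x)=2^{2^{2^x}}$.

\begin{theorem}\label{thm:upper}
Every spectrum is ultimately periodic, with threshold and period at most
$\exp_3(O(n))$. The five depth problems are in {\upshape 2\textsc{ExpSpace}}.
\end{theorem}

To show that this is tight, we use the maximality of a remainder to run many tests
on one labelled tree. Each omitted assertion starts a test, because putting it back
must produce a clash.

\begin{definition}
A \emph{checker} consists of a finite non-empty set $\Delta$ of \emph{directions},
a number $m\geq1$, and circuits of binary NAND gates for functions
$f_\star:\{0,1\}^m\to\{0,1\}^m$ and
$f_\delta:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}^m$ $(\delta\in\Delta)$.

A \emph{labelling of height $h$} is a map $\lambda$ from the tree $\Delta^{\leq h}$
to $\{0,1\}^m$ whose first bit is $0$ exactly at the leaves. The \emph{run from} a
node $v$ gives $v$ the state $f_\star(\lambda(v))$ and then moves upwards: having
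given $u\delta$ the state $q$, it gives $u$ the state $f_\delta(\lambda(u),q)$. It
\emph{accepts} if the state of the root has first bit $1$. The labelling is
\emph{valid} if the runs from all nodes accept.
\end{definition}

Call a setting \emph{simple} if it has the form $(\T,\{X(a)\},\{E(a)\})$, where $X$
and $E$ are concept names and $\T$ has role depth at most two and uses only the
role names $r$ and $s$. Let $\alpha_0=(\exists s.\top)(a)$.

\begin{proposition}\label{prop:checker}
From a checker one can compute in polynomial time a simple setting such that, for
every $k$, the remainders at depth $k$ that do not yield $\alpha_0$ are in
bijection with the valid labellings of height $k+1$.
\end{proposition}

\begin{theorem}\label{thm:lower}
The following hold already for simple settings and the assertion $\alpha_0$.
\begin{enumerate}
\item Every ultimately periodic set is a spectrum.
\item For every $\nu\geq2$ there are two settings of size polynomial in $\nu$. One
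  has spectrum $\{0,\dots,K-1\}$ for some $K\geq\exp_3(\nu)$. The spectrum of the
  other has least period at least $\exp_3(\nu)$.
\item Each of the five depth problems is {\upshape 2\textsc{ExpSpace}}-hard.
\end{enumerate}
\end{theorem}

\subsection{All Assertions Together}

By Theorem~\ref{thm:upper}, any given assertion can be tested for stabilisation. No
such test exists for a setting as a whole.

\begin{theorem}\label{thm:undec}
Convergence of adaptation settings is $\Pi^0_1$-complete, and hence undecidable.
This holds even if $\T$ has two role names and role depth at most two,
$\A=\{X(a)\}$, and $\N$ has seven individuals and no complex concepts.
\end{theorem}

There is, however, a syntactic guarantee. Call $\T$ \emph{flat} if the left-hand
side of each of its GCIs has role depth at most one. Right-hand sides, cycles and
the ABoxes are not restricted.

\begin{theorem}\label{thm:flat}
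Every setting with a flat TBox converges. More precisely, if $\alpha$ is not a
conclusion at some depth $k\geq n^2+2n$, then it is not a conclusion at any greater
depth; and its status is constant from depth $2^{O(n^2)}$ on.
\end{theorem}

\subsection{An Example}

The following setting shows the mechanism of Proposition~\ref{prop:checker}
without the circuits.

\begin{example}
Let $\A=\{X(a)\}$ and $\N=\{E(a)\}$. Let $\T$ contain, for $i\in\{0,1\}$,
\begin{gather*}
X\sqsubseteq P\sqcap L\sqcap B_0\sqcap B_1\sqcap\exists r.X\sqcap\exists s.G,
\qquad X\sqcap E\sqsubseteq\bot,\\
\exists s.G\sqsubseteq X,\quad B_0\sqcap B_1\sqsubseteq X,\quad
L\sqcap B_i\sqsubseteq X,\quad B_i\sqcap\exists r.X\sqsubseteq X,\\
P\sqcap L\sqsubseteq X,\quad P\sqcap B_1\sqcap\exists r.L\sqsubseteq X,\quad
P\sqcap B_i\sqcap\exists r.B_{1-i}\sqsubseteq X,\\
P\sqsubseteq\exists s.\top,\quad L\sqcap\exists r.\top\sqsubseteq\exists s.\top,\quad
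\exists r.\exists s.\top\sqsubseteq\exists s.\top,\quad
E\sqcap B_0\sqsubseteq\exists s.\top.
\end{gather*}
The $r$-edges of $\A_k$ form a chain of length $k+1$. Follow it from $a$ in a
remainder that does not yield $\alpha_0$. Each node reached lacks $P$ and carries
exactly one of $L,B_0,B_1$. Since adding $P$ must cause a clash, a node with $B_0$
has a successor with $B_1$, and a node with $B_1$ has a successor with $B_0$ or
$L$. A node with $L$ does not receive $X$ from below. By maximality it would keep
its outgoing $r$-edge, which would give $\alpha_0$. So it is the last node of the
chain.

Read upwards, the labels are therefore $L,B_1,B_0,B_1,\dots$, and the last GCI
excludes $B_0(a)$. Such a remainder exists exactly for even $k$. Thus $\alpha_0$ is
a conclusion exactly at the odd depths. \qed
\end{example}

\section{Discussion and Related Work}

The algorithm studied here is due to Chang, Sattler and Gu \cite{csg,csg2}, who
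analyse it for one value of $k$ at a time. Entailment by all maximal consistent
subsets is the usual cautious semantics of inconsistency-tolerant and
error-tolerant reasoning \cite{lembo,ludwig}. Sufficient role depths have been
computed for other tasks, for instance for mining $\mathcal{EL}$ bases \cite{gops}.

Every TBox has a flat conservative extension, obtained by naming subconcepts
\cite{bbl}. For classical entailment this makes no difference. For adaptation it
does, because the new names enter the revision graph. By Theorem~\ref{thm:flat},
normalising first enforces convergence, at the price of possibly changing the
solutions.

Several of our tools are borrowed. Iterating sets of states level by level is
familiar from automata on balanced trees \cite{cgs}. Evaluating a circuit by
monotone rules, with two signals for each wire, goes back to Goldschlager
\cite{gold}. Testing every position of a word against one at exponential distance
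is in the tradition of Meyer and Stockmeyer \cite{ms}. The proof of
Theorem~\ref{thm:undec} uses a loop in the ABox to match one path query at two
offsets. We take this idea from the work of Botoeva et al.\ on query
inseparability in $\mathcal{ALC}$ \cite{blrwz}. These tools become applicable to
adaptation through Proposition~\ref{prop:checker}.

\section{Conclusion and Future Work}

We determined how the conclusions of depth-bounded adaptation in $\EL$ can depend
on the depth. A single assertion behaves periodically, in the worst case only after
a triply exponential number of levels, and convergence of a setting is undecidable.
Flat TBoxes guarantee convergence.

We leave three questions open. One is the exact complexity of the depth problems
for flat TBoxes. Another is whether convergence is decidable when the role
assertions are acyclic. The last is whether one can decide if the set of solutions
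itself is eventually constant up to equivalence.

\section*{Appendix. Proofs}

We begin with a lemma that is used for Theorems~\ref{thm:upper}
and~\ref{thm:flat}. The subtree of $\A_k$ rooted at a variable of level $j$ for $C$
depends only on $C$ and $h=k+1-j$. We denote it by $W(C,h)$. The label of its root
does not depend on $h$.

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item For $h\geq n^2$, the tree $W(C,h+1)$ consists of its root and, for each
  $(r,D)$ in a list that depends only on $C$, an $r$-edge to a copy of $W(D,h)$.
\item For $k\geq n^2+n$, the ABox $\A_k$ consists of a fixed ABox on the
  individuals and, for each $(a,r,D)$ in a fixed list, an $r$-edge from $a$ to a
  copy of $W(D,k)$.
\item Variables can be named so that $W(C,h)\subseteq W(C,h+1)$ for $h\geq n^2$,
  and so that the two trees agree on the root and its successors for $h>n^2$.
\end{enumerate}
\end{lemma}

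\begin{proof}
Let $U(C,h)$ be the corresponding tree before Step~4. It is $U(C,h+1)$ cut at
height $h$, and it is homomorphically equivalent to $W(C,h)$. (Homomorphisms
between trees preserve the root.) Write $C\preceq_h D$ if $U(C,h)$ maps to
$U(D,h)$. Then ${\preceq_{h+1}}\subseteq{\preceq_h}$, and $\preceq_{h+1}$ is
obtained from $\preceq_h$ by a rule that does not depend on $h$. There are at most
$n^2$ pairs, so $\preceq_h$ is constant for $h\geq n^2$.

(1) A branch at the root, leading to $W(D,h)$, is deleted iff a sibling branch that
is still present has the same role and leads to some $W(D',h)$ with
$D\preceq_hD'$. For $h\geq n^2$ these tests do not depend on $h$.

(2) Steps 1--3 treat the individuals and their successors in the same way for all
$k$. We show, by induction on the order of the tests, that Step~4 does so too.
Consider a branch from $a$ to $W(D,k)$. In a tree-shaped subgraph with root $a$,
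the individuals form a tree of height less than $n$. We may assume that the
subgraph contains all trees still attached to these individuals, except the tested
one. A homomorphism sends an upper part of the branch to the individuals. It sends
each remaining subtree $W(D',h)$, where $k-n<h\leq k$, to an attached tree
$W(D'',k)$, which is possible iff $D'\preceq_hD''$. Neither these relations nor, by
(1), the first $n$ levels of the branch depend on $k$.

(3) No branch of $W(C,h)$ maps to a sibling branch. By induction from the root, the
identity is therefore the only endomorphism of $W(C,h)$. This tree is
homomorphically equivalent to $W(C,h+1)$ cut at height $h$. So a homomorphism into
the latter has a left inverse and is injective. Use this embedding for $h=n^2$, and
extend it to larger $h$ by (1). \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
The \emph{profile} of $\M\subseteq W(C,h)$ is the pair $(t,S)$, where $t$ is the
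type of the root in $\M$, and $S$ is the set of its types in the ABoxes
$\M\cup\{\beta\}$ with $\beta\in W(C,h)\setminus\M$. Let $\Pi_h(C)$ be the set of
all these profiles, and let $\Pi_h$ be the tuple of the sets $\Pi_h(C)$ for
satisfiable $C\in\sub$. It can be stored in $N=n\cdot2^{n+2^n}$ bits.

Let $h\geq n^2$. By Lemma~\ref{lem:shape}(1), a subset of $W(C,h+1)$ is given by
independent choices of names at the root, of edges leaving the root, and of subsets
of the trees below. Let the latter have profiles $(t_i,S_i)$. By
Proposition~\ref{prop:can}, the names, the edges and the $t_i$ determine the type
of the root. Adding one missing assertion adds a name, adds an edge, or replaces
one $t_i$ by a member of $S_i$, and every member of $S_i$ arises in this way. Hence
$\Pi_{h+1}$ is a function of $\Pi_h$, and the function does not depend on $h$.

Let $k\geq n^2+n$. By Lemma~\ref{lem:shape}(2), a set $\M\subseteq\A_k$ is given by
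a subset of the fixed assertions and edges, and by subsets of the attached trees.
As before, the former and the profiles of the latter determine whether $\M\cup\N$
is consistent, whether every single addition makes it inconsistent, and whether it
entails $\alpha$. So $\Pi_k$ determines whether $k\in\Sp(\AS,\alpha)$.

There are at most $2^N$ tuples. Hence the spectrum has threshold $t_0=n^2+n+2^N$
and a period of at most $2^N$. All five problems can thus be answered from the
depths below $t_0+2^N$. For $k<n^2+n$, and for $\Pi_{n^2}$, the graphs have size
$2^{n^{O(1)}}$ and we enumerate their subsets. After that we keep only the current
tuple and a counter. The next tuple and the status of $\alpha$ are found by
enumerating the choices above. This takes doubly exponential space. \qed

\medskip
We next give the construction for Proposition~\ref{prop:checker}. Fix a checker
whose circuits have disjoint sets of wires, where a \emph{wire} is an input or a
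gate. We use concept names $X$, $E$, $P$ and $S_\delta$ for $\delta\in\Delta$, and
\emph{literals} $L_i^b$ for $1\leq i\leq m$ and $b\in\{0,1\}$. We also use a set
$\mathcal G$ of further concept names:
\begin{itemize}
\item a name $z$, and a name $\mathit{on}_d$ for each $d\in\Delta\cup\{\star\}$;
\item names $g^0,g^1$ for each wire $g$, and names $q_j^0,q_j^1$ for
  $1\leq j\leq m$.
\end{itemize}
For $G\in\mathcal G$, the concept $[G]=\exists s.G$ is called a \emph{signal}. The
TBox $\T$ has the following GCIs, for all values of the indices.
\begin{gather}
X\sqsubseteq P\sqcap\bigsqcap_{i,b}L_i^b\sqcap
  \bigsqcap_{\delta}\exists r.(S_\delta\sqcap X)\sqcap
  \exists s.\bigsqcap\mathcal G \label{eq:gen}\\
X\sqcap E\sqsubseteq\bot,\qquad [q_1^1]\sqcap E\sqsubseteq\bot \label{eq:clash}\\
L_i^0\sqcap L_i^1\sqsubseteq X,\qquad [z]\sqsubseteq X,\qquad
  L_1^1\sqcap\exists r.X\sqsubseteq X \label{eq:x}\\
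P\sqsubseteq\exists s.\top,\qquad
  L_1^0\sqcap\exists r.\top\sqsubseteq\exists s.\top,\qquad
  \exists r.\exists s.\top\sqsubseteq\exists s.\top \label{eq:alpha}\\
P\sqcap L_1^0\sqsubseteq[\mathit{on}_\star],\qquad
  P\sqcap L_1^1\sqcap\bigsqcap_\delta\exists r.S_\delta
  \sqsubseteq[\mathit{on}_\star] \label{eq:start}
\end{gather}
It also has the following \emph{circuit GCIs}:
\begin{align*}
L_1^1\sqcap\exists r.(S_\delta\sqcap[q_j^b])
  &\sqsubseteq[\mathit{on}_\delta]\sqcap[g^b]
  &&\text{if $g$ is state input $j$ of $f_\delta$,}\\
[\mathit{on}_d]\sqcap L_i^b&\sqsubseteq[g^b]
  &&\text{if $g$ is label input $i$ of $f_d$,}\\
[g_1^{b_1}]\sqcap[g_2^{b_2}]&\sqsubseteq[g^{1-b_1b_2}]
  &&\text{if $g$ is a gate with inputs $g_1,g_2$,}\\
[g^b]&\sqsubseteq[q_j^b]
  &&\text{if $g$ is output $j$ of some $f_d$.}
\end{align*}
Let $\AS=(\T,\{X(a)\},\{E(a)\})$. It is simple and has polynomial size.

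The following interpretation $\mathcal J$ is a model of $\T$, so $\{X(a)\}$ is
consistent. It has an element $o$ that carries all names in $\mathcal G$. For each
$\delta$ it has an element $x_\delta$ that carries $X$, $P$, $S_\delta$ and all
literals, with an $s$-edge to $o$ and $r$-edges to all $x_{\delta'}$.

The $r$-edges of the revision graph form the tree $\Delta^{\leq k+1}$ with root
$a$; from now on \emph{node} means a node of this tree. No $r$-branch is redundant,
since siblings carry different names $S_\delta$. Each inner node $v$ has an
$s$-successor $v^\circ$ with label $\mathcal G$, and any other $s$-successor is
redundant. Thus $\A_k$ consists of
\begin{itemize}
\item $X(v)$, $P(v)$ and all $L_i^b(v)$, for every node $v$;
\item $r(v,v\delta)$, $S_\delta(v\delta)$, $s(v,v^\circ)$ and $G(v^\circ)$, for
  every inner node $v$, $\delta\in\Delta$ and $G\in\mathcal G$.
\end{itemize}
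All signals at $v$ depend on the one assertion $s(v,v^\circ)$. This is why a
remainder can lack all of them although most signals cause no clash on their own.

For $\M\subseteq\A_k$, the \emph{live} nodes are defined inductively: $a$ is live,
and $v\delta$ is live if $v$ is live and $L_1^1(v),r(v,v\delta)\in\M$. We call $\M$
\emph{calm} if, for every live $v$, it contains neither $X(v)$, nor $s(v,v^\circ)$,
nor a pair $L_i^0(v),L_i^1(v)$, and $v$ satisfies no left-hand side of
\eqref{eq:start} in $\M$ read as an interpretation.

\begin{lemma}\label{lem:calm}
If $\M$ is calm, then $\M\cup\{E(a)\}$ is consistent.
\end{lemma}

\begin{proof}
Read $\M\cup\{E(a)\}$ as an interpretation and add a copy of $\mathcal J$. Give
each live node a new unlabelled $s$-successor. Give each other node the names $X$,
$P$ and all literals, an $s$-edge to $o$, and $r$-edges to all $x_\delta$.

A node that is not live satisfies all right-hand sides except $\bot$, and it is not
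in $E$. A live node satisfies neither $X$ nor a signal, and if it is in $L_1^1$
then all its $r$-successors are live. Together with calmness, this shows that it
satisfies no left-hand side outside \eqref{eq:alpha}. It does satisfy
$\exists s.\top$. The $s$-successors satisfy no left-hand side. So this is a model
of $\T$. \qed
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:checker}.}
For a labelling $\lambda$ of height $k+1$, let $\M_\lambda$ consist of all
assertions $r(v,v\delta)$, $S_\delta(v\delta)$ and $G(v^\circ)$ of $\A_k$, and the
assertions $L_i^b(v)$ where $b$ is bit $i$ of $\lambda(v)$. Read as an
interpretation, $\M_\lambda\cup\{E(a)\}$ is a model of $\T$ in which $s$ is empty.
So it is consistent and does not entail $\alpha_0$.

Firstly, we show that $\M_\lambda$ is a remainder iff $\lambda$ is valid. Adding
$X(v)$, $s(v,v^\circ)$ or a missing literal at $v$ gives $X(v)$ by \eqref{eq:x}.
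All proper ancestors of $v$ carry $L_1^1$, so we get $X(a)$ and a clash. The only
other missing assertions are the $P(v)$. Adding $P(v)$ gives $[\mathit{on}_\star]$
at $v$ by \eqref{eq:start}. By induction along the path from $v$ to $a$, the
circuit GCIs then derive at each node of this path the following signals:
$[\mathit{on}_d]$ for the circuit $f_d$ that the run from $v$ uses there, the
values of the wires of this circuit, and the bits of the resulting state. If the
run accepts, \eqref{eq:clash} gives a clash. If it rejects, read
$\M_\lambda\cup\{P(v),E(a)\}$ as an interpretation, and add one $s$-successor with
label $\{G\}$ for each of these signals $[G]$. Then \eqref{eq:start} and the
circuit GCIs hold by construction. So does \eqref{eq:alpha}, since exactly the
nodes of the path have $s$-successors. No left-hand side of
\eqref{eq:gen}--\eqref{eq:x} is satisfied. So there is no clash.

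Secondly, let $\M$ be a remainder that does not yield $\alpha_0$. We show that
$\M=\M_\lambda$ for some labelling $\lambda$. By the last GCI of \eqref{eq:alpha},
$\exists s.\top$ is not entailed at any live node $v$. Hence $\M$ contains none of
$X(v)$, $P(v)$ and $s(v,v^\circ)$, and no pair $L_i^0(v),L_i^1(v)$. In particular
$\M$ is calm. By Lemma~\ref{lem:calm}, no proper superset of $\M$ in $\A_k$ is
calm. This has three consequences for a live node $v$.
\begin{itemize}
\item For each $i$, one of $L_i^0(v),L_i^1(v)$ is in $\M$. Otherwise
  $\M\cup\{L_i^0(v)\}$ has the same live nodes and is calm.
\item If $L_1^0(v)\in\M$, then $v$ is a leaf. Otherwise $\A_k$ has an edge
  $r(v,v\delta)$. By \eqref{eq:alpha} it is not in $\M$. Adding it creates no live
  node and leaves the set calm.
\item If $L_1^1(v)\in\M$, then $r(v,v\delta),S_\delta(v\delta)\in\M$ for all
  $\delta$. Otherwise $\M\cup\{P(v)\}$ is calm. So $v$ is an inner node and its
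  children are live.
\end{itemize}
By induction all nodes are live, and their literals define a labelling $\lambda$.
Adding an assertion $G(v^\circ)$ preserves calmness, so all of these are in $\M$.
Hence $\M=\M_\lambda$. \qed

\medskip
For Theorem~\ref{thm:lower} we let the depth act as the clock of a computation.
Let $B=2^\nu$ with $\nu\geq2$. Consider a cellular automaton with alphabet $\Gamma$
and rule $\varphi:\Gamma^3\to\Gamma$, on a ring of cells indexed modulo $2^B$. At
time $0$, cell $0$ holds a start symbol and all other cells are blank. Let
$\gamma(p,t)$ be the content of cell $p$ at time $t$.

\begin{lemma}\label{lem:ca}
Given $\Gamma_0\subseteq\Gamma$, one can compute, in time polynomial in $\nu$ and
$|\Gamma|$, a simple setting with
$\Sp(\AS,\alpha_0)=\{k\mid\gamma(0,\lfloor(k+1)/B\rfloor)\in\Gamma_0\}$.
\end{lemma}

\begin{proof}
We define a checker with $\Delta=\{-1,0,1\}$. After its first bit, the label of $v$
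holds an \emph{offset} $o(v)\in\{0,\dots,B-1\}$, an \emph{address bit} $\beta(v)$,
and symbols $c(v),c_{-1}(v),c_0(v),c_1(v)\in\Gamma$. Any further bits are padding.
Cut the path from the root to $v$ into \emph{blocks}, after every node of offset
$0$. The \emph{address} of a block is the sum of $\beta(u)2^{o(u)}$ over its nodes
$u$. The run from $v$ checks that the label of $v$ has this format and that the
following hold.
\begin{enumerate}
\item If $v$ is a leaf, then $o(v)=0$. If $v=u\delta$, then
  $o(u)\equiv o(v)+1\pmod B$ and $c_\delta(u)=c(v)$.
\item If $v$ is in the top block, then $\beta(v)=0$. Otherwise $\beta(v)$ is bit
  $o(v)$ of $(p+\delta)\bmod2^B$. Here $p$ is the address of the block directly
  above that of $v$, and $\delta$ is the direction of the edge between these blocks.
\item If $v$ is a leaf, then $c(v)$ is the start symbol when its block has address
  $0$, and blank otherwise. If $v$ is an inner node, then
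  $c(v)=\varphi(c_{-1}(v),c_0(v),c_1(v))$ when $o(v)=0$, and $c(v)=c_0(v)$
  otherwise.
\item If $v$ is the root, then $c(v)\notin\Gamma_0$.
\end{enumerate}
For (2), the run stores $o(v)$ and $\beta(v)$, and moves to the first proper
ancestor of offset $0$, where it learns $\delta$. It then reads $p$ from the least
significant bit on, keeping a carry in $\{-1,0,1\}$, until it reaches offset
$o(v)$. If the root comes first, the missing bits count as $0$. For (3), it
remembers whether it has met an address bit $1$ in the first block. The first bit
of the state always gives the verdict for the case that the current node is the
root. So labels and states need $O(\nu+\log|\Gamma|)$ bits, and the circuits can be
built in polynomial time.

Let the height be $h$, and let $j(v)=h-|v|$. Let $p(v)$ be the sum, modulo $2^B$,
of the directions of those edges above $v$ that leave a node of offset $0$.
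Condition (1) forces $o(v)=j(v)\bmod B$. By induction from the root, (2) forces
$\beta(v)$ to be bit $o(v)$ of $p(v)$. The top block may be short, but its missing
bits are indeed $0$. By induction from the leaves, (1) and (3) force
\[c(v)=\gamma(p(v),\lfloor j(v)/B\rfloor).\]
Indeed, the children of an inner node of offset $0$ have positions
$p(v)-1,p(v),p(v)+1$ and the preceding time, while the children of any other node
have its own position and time. Conversely, these values satisfy (1)--(3). By (4),
a valid labelling of height $h$ exists iff
$\gamma(0,\lfloor h/B\rfloor)\notin\Gamma_0$. Now apply
Proposition~\ref{prop:checker}. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
(1) Let $S$ be ultimately periodic. Take a checker with one direction. Runs from
inner nodes accept. The run from the leaf accepts iff its number $h$ of moves
satisfies $h-1\notin S$, which needs finitely many states. By
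Proposition~\ref{prop:checker} the spectrum is $S$.

For (2) and (3), view a deterministic Turing machine on the ring as a cellular
automaton, by storing the state in the scanned cell. Cell $0$ carries an end marker.

(2) Take a fixed machine that repeatedly increments a binary counter on the other
$2^B-1$ cells. Each overflow takes at least $\tau=2^{2^B-1}$ steps. Let cell $0$
hold symbols of $\Gamma_0$ until the first overflow is completed, and never
afterwards. By Lemma~\ref{lem:ca}, the spectrum is $\{0,\dots,K-1\}$ with
$K\geq\tau B-1\geq\exp_3(\nu)$. Alternatively, let cell $0$ hold a symbol of
$\Gamma_0$ for exactly one step after each overflow. Then the spectrum is infinite
and has infinitely many gaps of length at least $(\tau-1)B\geq\exp_3(\nu)$. Every
period exceeds this length.

(3) Take a deterministic machine that decides a language in 2\textsc{ExpSpace}, and
an input $x$. Choose $\nu$, polynomial in $|x|$, such that it needs fewer than
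$2^B$ cells. Modify it so that it first writes $x$ and, if it accepts, returns to
cell $0$ and alternates there forever between two new states. Let $\Gamma_1$ and
$\Gamma_2$ be the sets of symbols containing these states, and apply
Lemma~\ref{lem:ca}.
\begin{itemize}
\item For $\Gamma_0=\Gamma_1\cup\Gamma_2$, the spectrum is cofinite if $x$ is
  accepted, and empty otherwise.
\item For $\Gamma_0=\Gamma\setminus(\Gamma_1\cup\Gamma_2)$, the spectrum is
  $\mathbb N$ iff $x$ is rejected.
\item For $\Gamma_0=\Gamma_1$, the assertion $\alpha_0$ stabilises iff $x$ is
  rejected.
\end{itemize}
Since 2\textsc{ExpSpace} is closed under complement, all five problems are hard.
\qed

\medskip
We turn to the construction for Theorem~\ref{thm:undec}. Fix a deterministic Turing
machine with a one-way infinite tape, whose initial state is not halting. Let
$\Delta$ consist of the symbols used to write its configurations and a separator
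$\#$. For $v=\delta_1\cdots\delta_j$, let $\alt(v)$ be the word formed by the
$\delta_i$ with $j-i$ even. A \emph{certificate} is a pair of words
\[v=x_1y_1\cdots x_py_p,\qquad v'=v\,x_{p+1}\#x_{p+2}\#\cdots\#x_{p+q}\]
with $x_i,y_i\in\Delta$ such that, for some $t\geq1$ and configurations
$\kappa_i,\kappa'_i$,
\begin{gather*}
x_1\cdots x_p=\#\kappa_0\cdots\#\kappa_{t-1},\qquad
x_{p+1}\cdots x_{p+q}=\#\kappa_t,\\
y_1\cdots y_p=\#\kappa'_1\cdots\#\kappa'_t.
\end{gather*}
Here $\kappa_0$ must be the initial configuration on a blank tape of some length,
$\kappa'_i$ must be the successor of $\kappa_{i-1}$ and have the same length, and
$\kappa_t$ must be halting. We have $\alt(v)=\#\kappa'_1\cdots\#\kappa'_t$ and
$\alt(v')=\#\kappa_0\cdots\#\kappa_t$. The first word is a suffix of the second iff
$\kappa'_i=\kappa_i$ for all $i$. Hence:
\begin{itemize}
\item[$(*)$] the machine halts on the blank tape iff there is a certificate
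  $(v,v')$ such that $\alt(v)$ and $\alt(v')$ are suffixes of a common word.
\end{itemize}

Call $Z\subseteq\Delta^{\leq h}$ \emph{admissible} if $h$ is odd, or if $Z$
contains $v$ or $v'$ for every certificate with $|v'|\leq h$. A finite automaton
that reads $v'$, with the end of $v$ marked, can recognise certificates. So
admissibility is definable in monadic second-order logic, and one can compute a
bottom-up tree automaton for it \cite{tw}. We turn this automaton into a checker.
The second bit of a label says whether the node is in $Z$, and the further bits
name a transition. The run from $v$ checks that the transition fits the first two
bits, that its target state is the one expected by the transition of the parent,
and that this state is final if $v$ is the root. Let $Z_\lambda$ be the set of
nodes whose second bit is $1$. The sets $Z_\lambda$ for valid $\lambda$ are exactly
the admissible sets.

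Let $\T$ be the TBox constructed above for this checker, and put $H=L_2^1$. Take a
new concept name $F$ and new names $A_\delta$, which we call \emph{letters}. Let
\begin{gather*}
\T'=\T\cup\{S_\delta\sqsubseteq A_\delta\mid\delta\in\Delta\}
  \cup\{F\sqcap\exists s.\top\sqsubseteq H\},\\
V=\{A_\delta\mid\delta\in\Delta\}\cup\{H,L_1^1,E,F\}.
\end{gather*}
The ABox $\N'$ is given by the following table.
\begin{center}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
\hline
individual & concept names & $r$-successors\\
\hline
$a$ & $E$ and all letters & none\\
$b$ & $V\setminus\{H\}$ & $a,\ b,\ e'$\\
$e'$ & $V$ without the letters & $c,\ e$\\
$c$ & $V\setminus\{H\}$ & $c'$\\
$c'$ & $V$ & $c,\ e$\\
$e$ & $V$ without the letters & $u$\\
$u$ & $V$ & $u$\\
\hline
\end{tabular}
\end{center}
Let $\AS'=(\T',\{X(a)\},\N')$. Its revision graph is the earlier $\A_k$ together
with all assertions $A_\delta(v\delta)$.

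Its remainders are the earlier ones together with these assertions. To see this,
take $\M\subseteq\A_k$ and a model of $\T$ and $\M\cup\{E(a)\}$ in which no edge
enters $a$. Then $a\notin X$, and we may assume that $a$ is in no $S_\delta$. Make
the letters true and $F$ false everywhere. Then add the six new individuals with
their $r$-edges, and give each of them all names in $V$ and an $s$-successor
without names. The only left-hand sides that hold at the new individuals are
$\exists r.\exists s.\top$ and $F\sqcap\exists s.\top$, and their right-hand sides
hold too. So this \emph{extension} is a model of $\T'$, $\M$, $\N'$ and all
$A_\delta(v\delta)$.

For valid $\lambda$, let $\I_\lambda$ be $\M_\lambda\cup\N'$ together with all
$A_\delta(v\delta)$, read as an interpretation. It is a model of $\T'$ in which $P$
and $s$ are empty. A valid $\lambda$ exists at every height, since the set of all
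nodes is admissible.

A \emph{$V$-concept} is a concept built from $\top$, the names in $V$ and the role
$r$. View it as a tree whose vertices are labelled with sets of names. A path
$x_0,\dots,x_p$ from its root, with $p\geq0$, is \emph{sharp} if $x_p$ carries $H$
and every $x_i$ with $i\geq1$ and $p-i$ even carries a letter. Choosing one letter
$A_\delta$ at each of these $x_i$, and listing the indices $\delta$, gives a
\emph{word} of the path.

\begin{lemma}\label{lem:sharp}
Let $C$ be a $V$-concept.
\begin{enumerate}
\item If $C$ has no sharp path, then $\N'$ entails $C(b)$.
\item If $C$ has a sharp path with word $w$ and $\I_\lambda\models C(b)$, then
  $\alt(v)$ is a suffix of $w$ for some $v\in Z_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Call a vertex \emph{bare} if it is not the root and carries no letter. We map
$C$ to $\N'$, working downwards along each path. Vertices go to $b$ until the first
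bare vertex, which goes to $e'$. The following vertices go alternately to $c$ and
$c'$, until a bare vertex would go to $c$. That vertex goes to $e$, and its
descendants go to $u$. This map preserves edges, and it sends only bare vertices to
$e$ and $e'$. If $x$ is sent to $b$ or $c$, then no vertex at even distance from
$x$ on its path is bare, so $x$ does not carry $H$. Hence the map is a homomorphism.

(2) The sharp path maps to a walk from $b$ to an element of $H$, so the walk leaves
$b$. Suppose that it enters $e'$. Since $e'$ has no letter, this happens at odd
distance from the end. Since $e$ has no letter either, the walk continues
$c,c',c,\dots$ and ends in $c$, which is not in $H$. So the walk enters $a$
instead, and ends in some $v\in Z_\lambda$. A node with last direction $\delta$
carries only the letter $A_\delta$. Therefore $w$ ends with $\alt(v)$. \qed
\end{proof}

\begin{lemma}\label{lem:other}
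In $\AS'$, every concept assertion that is not of the form $C(b)$ with a
$V$-concept $C$ has spectrum $\emptyset$ or $\mathbb N$.
\end{lemma}

\begin{proof}
For individuals other than $a$ and $b$ this follows from
Proposition~\ref{prop:can}, as $a$ cannot be reached from them.

Let $C(x)$ be a conclusion at some depth $k$, where $x\in\{a,b\}$. Then $C$ does
not contain $\bot$, and the models $\I_\lambda$ show that it contains neither $P$
nor $s$. Choose any label with first bit $1$. Let $\M^\circ$ consist of the
literals of this label at $a$, of $P(a)$, and of all assertions of $\A_k$ that do
not mention $a$. This set is calm, and adding any missing assertion gives $X(a)$.
So it is a remainder. Take its model from Lemma~\ref{lem:calm} and form the
extension. Only the roles $r$ and $s$ are non-empty there. The elements reachable
from $a$ or $b$ carry only $P$, the chosen literals and names in $V$. Every literal
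except $L_1^1\in V$ is avoided by some choice of the label. Hence $C$ is a
$V$-concept.

If $x=a$, then $C$ has no existential restriction, since $a$ has no $r$-successor
in this model. It does not contain $F$, because of $\I_\lambda$. It contains no
literal $L_i^1$, because the calm set $\{L_i^0(a)\}$ extends to a remainder, which
cannot yield $L_i^1(a)$. So $C$ is a conjunction of letters and $E$, and $\N'$
entails $C(a)$. \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:undec}.}
Convergence is in $\Pi^0_1$, since stabilisation of each assertion is decidable by
Theorem~\ref{thm:upper}. We show that $\AS'$ converges iff the machine does not
halt on the blank tape.

Suppose that it does not halt. We claim that every spectrum is $\emptyset$ or
$\mathbb N$. By Lemmas~\ref{lem:other} and~\ref{lem:sharp}(1), it remains to
consider $C(b)$ for a $V$-concept $C$ with a sharp path. Let $w$ be a word of this
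path, and let $k$ be arbitrary. By $(*)$, the set of all $v\in\Delta^{\leq k+1}$
for which $\alt(v)$ is not a suffix of $w$ is admissible. So it equals $Z_\lambda$
for a valid $\lambda$. By Lemma~\ref{lem:sharp}(2) we have
$\I_\lambda\not\models C(b)$. Thus the spectrum of $C(b)$ is empty.

Suppose that it halts. Take a certificate $(v,v')$ such that $\alt(v)$ is a suffix
of $w=\alt(v')$. Define $Q_\varepsilon=H$ and
$Q_{\delta w'}=\exists r.\exists r.(A_\delta\sqcap Q_{w'})$, and consider $Q_w(b)$.

If $k+1$ is odd, there is a valid $\lambda$ with $Z_\lambda=\emptyset$. The concept
$Q_w$ has a sharp path. By Lemma~\ref{lem:sharp}(2), $Q_w(b)$ is not a conclusion.

Let $k+1$ be even and at least $|v'|$, and take any remainder. If it yields
$\alpha_0$, then it yields $(\exists s.\top)(b)$ and hence $H(b)$. The loop at $b$
then gives $Q_w(b)$. Otherwise it contains $\M_\lambda$ for a valid $\lambda$, by
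the proof of Proposition~\ref{prop:checker}. Then some $v''\in\{v,v'\}$ carries
$H$. We have $|v''|\leq2|w|-1$. Consider the walk that takes the loop at $b$
exactly $2|w|-1-|v''|$ times, moves to $a$, and descends to $v''$. It witnesses
$Q_w(b)$, since $a$ and $b$ carry all letters and $\alt(v'')$ is a suffix of $w$.
So $Q_w(b)$ is a conclusion at all large odd depths and at no even depth. \qed

\medskip
One more lemma is needed for Theorem~\ref{thm:flat}. For a variable $y$, let $\M_y$
be the part of $\M$ in the subtree rooted at $y$, without the edge into $y$.

\begin{lemma}\label{lem:exchange}
Let $\T$ be flat and $\M\subseteq\A_k$. Replace $\M_y$ by another subset $\M'_y$ of
the same subtree that entails the same concept names at $y$. This does not affect
the consistency of $\M\cup\N$. In the consistent case, it does not affect the names
entailed outside the subtree. If moreover the level of $y$ is at least the role
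depth of $\alpha$, it does not affect the entailment of $\alpha$. The statement on
names also holds for $\M\subseteq W(C,h)$, without $\N$.
\end{lemma}

\begin{proof}
Let $\M\cup\N$ be consistent. To its canonical model add a disjoint copy of the
canonical model of $\M'_y$, with root $y'$. If $\M$ contains the edge $r(x,y)$ into
$y$, add an $r$-edge from $x$ to $y'$. By Proposition~\ref{prop:can}, $y$ and $y'$
satisfy the same names. So at the old elements, concepts of role depth at most one
keep their truth values, and all true concepts stay true. Since $\T$ is flat, we
still have a model of $\T$. It satisfies the new ABox if the variables of the
subtree are interpreted in the copy. No name has changed at an old element. Under
the condition on the level, the evaluation of $\alpha$ reaches $x$ only with
concepts of role depth at most one, so $\alpha$ keeps its truth value. The lemma
follows by symmetry. The proof for $W(C,h)$ is the same. \qed
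\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:flat}.}
Call $\M\subseteq W(C,h)$ \emph{tight} if adding any missing assertion of $W(C,h)$
makes a new concept name follow at the root. A name that follows at the root
follows from $C$. It is then in the label of the root, because Step~2 derives all
entailed concept names (\cite[Proposition~1]{csg}, applied to the ABox
$\{C(x)\}$). So a tight set asserts all the names that it entails at the root. By
Lemma~\ref{lem:exchange}, if $\M$ is tight or a remainder, then every $\M_y$ is
tight.

The \emph{head} of $\M\subseteq W(C,h)$ is the set of its assertions that mention
only the root and its successors. For $h>n^2$, let $\Theta_h(C)$ be the set of
heads of tight subsets of $W(C,h)$, and let $\Theta_h$ be the tuple of these sets
for satisfiable $C\in\sub$. By Lemma~\ref{lem:shape}(1), the heads for $C$ are
subsets of a fixed set of at most $(n+1)^2$ assertions.

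Firstly, $\Theta_h(C)\subseteq\Theta_{h+1}(C)$. Let $\M\subseteq W(C,h)$ be tight.
Using Lemma~\ref{lem:shape}(3), extend it to a maximal $\M'\subseteq W(C,h+1)$ that
entails the same names at the root. Then $\M'$ is tight. Since $\M$ is tight, we
have $\M'\cap W(C,h)=\M$. So the two sets have the same head.

Secondly, let $\ell$ be the maximum of $1$ and the role depth of $\alpha$, and let
$k\geq n^2+2n$. By Lemma~\ref{lem:shape}, the part of $\A_k$ on the levels up to
$\ell+1$ does not depend on $k$. Consider the sets $\M\subseteq\A_k$ for which
$\M_y$ is tight at every variable $y$ of level $\ell$; they include all remainders.
Adding a missing assertion to such an $\M_y$ entails a missing assertion $A(y)$ of
$\A_k$. Hence it suffices to test the maximality of $\M$ against additions on the
levels up to $\ell$. For a variable $y'$ of level $\ell+1$ the set $\M_{y'}$ is
tight. By Lemma~\ref{lem:exchange}, it can be replaced by the names that it asserts
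at $y'$, in all these tests and in the tests for consistency and for $\alpha$. So
the assertions of $\M$ on the levels up to $\ell+1$ determine whether $\M$ is a
remainder that does not yield $\alpha$.

It follows that $k\notin\Sp(\AS,\alpha)$ iff a condition independent of $k$ can be
met by choosing the assertions outside the subtrees rooted at level $\ell$ and, for
each variable of level $\ell$ for a concept $D$, a head from
$\Theta_{k+1-\ell}(D)$. These sets of heads grow with $k$. This proves the first
claim, and with it convergence.

Finally, apply the second step with the root of $W(C,h+1)$ in place of the
individuals, with $\ell=1$, and with tightness in place of maximality. It shows
that tightness of a subset of $W(C,h+1)$ whose parts below the root are tight is
determined by the names and edges at the root and the heads of these parts. So
$\Theta_{h+1}$ is a function of $\Theta_h$, the same for all $h>n^2$. The
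increasing sequence $(\Theta_h)$ is therefore constant after at most
$n\cdot2^{(n+1)^2}$ steps. Hence the status of $\alpha$ is constant from depth
$2^{O(n^2)}$ on. \qed

\begin{thebibliography}{16}

\bibitem{bbl} Baader, F., Brandt, S., Lutz, C.: Pushing the $\mathcal{EL}$
envelope. In: IJCAI 2005, pp. 364--369 (2005)

\bibitem{jelia} Baader, F., Koopmann, P., Kriegel, F.: Optimal repairs in the
description logic $\mathcal{EL}$ revisited. In: JELIA 2023. Springer (2023)

\bibitem{cade} Baader, F., Koopmann, P., Kriegel, F., Nuradiansyah, A.: Computing
optimal repairs of quantified ABoxes w.r.t.\ static $\mathcal{EL}$ TBoxes. In:
CADE 2021. Springer (2021)

\bibitem{rr} Baader, F., Kriegel, F., Nuradiansyah, A.: Error-tolerant reasoning in
the description logic $\mathcal{EL}$ based on optimal repairs. In: RuleML+RR 2022.
Springer (2022)

\bibitem{foiks} Baader, F., Kriegel, F., Nuradiansyah, A.: Inconsistency- and
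error-tolerant reasoning w.r.t.\ optimal repairs of $\mathcal{EL}^\bot$ ontologies.
In: FoIKS 2024. Springer (2024)

\bibitem{blrwz} Botoeva, E., Lutz, C., Ryzhikov, V., Wolter, F., Zakharyaschev, M.:
Query inseparability for $\mathcal{ALC}$ ontologies. Artificial Intelligence, 272,
1--51 (2019)

\bibitem{csg} Chang, L., Sattler, U., Gu, T.: Algorithm for adapting cases
represented in a tractable description logic. arXiv preprint (May 2014)

\bibitem{csg2} Chang, L., Sattler, U., Gu, T.: An ABox revision algorithm for the
description logic $\EL$. In: DL 2014. CEUR Workshop Proceedings, vol. 1193,
pp. 459--470 (2014)

\bibitem{cgs} Culik II, K., Gruska, J., Salomaa, A.: Systolic automata for VLSI on
balanced trees. Acta Informatica, 18 (1983)

\bibitem{gold} Goldschlager, L.M.: The monotone and planar circuit value problems
are log space complete for P. SIGACT News, 9(2), 25--29 (1977)

\bibitem{gops} Guimar\~aes, R., Ozaki, A., Persia, C., Sertkaya, B.: Mining
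$\mathcal{EL}$ bases with adaptable role depth. arXiv:2102.10689 (2021)

\bibitem{lembo} Lembo, D., Lenzerini, M., Rosati, R., Ruzzi, M., Savo, D.F.:
Inconsistency-tolerant semantics for description logics. In: RR 2010. Springer
(2010)

\bibitem{lieber} Lieber, J.: Application of the revision theory to adaptation in
case-based reasoning: the conservative adaptation. In: ICCBR 2007. LNCS, vol. 4626,
pp. 239--253. Springer (2007)

\bibitem{ludwig} Ludwig, M., Pe\~naloza, R.: Error-tolerant reasoning in the
description logic $\mathcal{EL}$. In: JELIA 2014. Springer (2014)

\bibitem{ms} Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular
expressions with squaring requires exponential space. In: 13th Annual Symposium on
Switching and Automata Theory, pp. 125--129 (1972)

\bibitem{tw} Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with
an application to a decision problem of second-order logic. Mathematical Systems
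Theory, 2(1), 57--81 (1968)

\end{thebibliography}
\end{document}
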